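# The Price of a Missing Edge: Stable Causal Representation Learning and Network Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent additive Gaussian noise models are identifiable from general environments under nonparametric mixing, provided that the learned model matches the data exactly. We ask what a model that omits true edges must pay to match the data to accuracy $\epsilon$, and we measure the payment by the total correlation of its latent variables. For generic environments, every directed acyclic graph (DAG) that does not contain the true one must pay at least a constant times $\log(1/\epsilon)$. A cap on total correlation therefore makes the full latent DAG stably identifiable, with no regularity bound on the learned mechanisms or mixing function. For DAGs with the correct ancestral relations, we determine the leading constant: it is the optimal cost of a network coding problem, in which the learned edges are the links and the true edges are the demands. The broadcast rate of every index coding problem occurs as such a constant.

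## 1 Introduction

Causal representation learning (CRL) looks for the latent variables behind low-level measurements and for the DAG that relates them (Schölkopf et al., 2021). A demanding version of the problem combines nonparametric mixing with *general environments*, that is, soft multi-node interventions with unknown targets. In this setting Zhang et al. (2024) recover the moral graph. Ng et al. (2025) recover the full DAG of a latent additive noise model (ANM) with Gaussian noise, using the fact that the log-density is quadratic in a sink node.

Both results concern a learned model that reproduces the observed distributions exactly. Once a small error is allowed, the learner has another option. It may add any function of a variable's parents to that variable and let the decoder subtract it again. If the function is a tall staircase, the variable carries a digital message on top of its own noise. Its children can then read quantized copies of variables to which they have no edge. The message shows up as dependence among the learned variables, which raises the question:

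> How much dependence does it take to hide a given set of edges to accuracy $\epsilon$?

We measure dependence by total correlation and prove the following for generic environments.

- Hiding any edge takes total correlation at least $c\log(1/\epsilon)$ (Theorem 1).
- If the learned DAG has the correct ancestral relations, the sharp constant is the optimal cost of a network code (Theorem 2). The formula is exact when accuracy is required outside a small fraction of the data. In total variation, the constant lies between the vanishing-error and zero-error costs of the same coding problem.
- Every index coding problem gives a pair of DAGs whose price in total variation is asymptotic to its broadcast rate times $\log(1/\epsilon)$ (Corollary 1). For one such pair the price is $(\frac52+o(1))\log(1/\epsilon)$.

To our knowledge, Theorem 1 is the first stability result for the full latent DAG that places no quantitative restriction on the learned mixing function. Table 1 gives a comparison, and Appendix A discusses related work and the origins of our techniques.

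**Table 1:** Selected results, with further assumptions omitted.

| Work | Learned mixing | Fit | Conclusion |
|---|---|---|---|
| Zhang et al. (2024) | General | Exact | Moral graph |
| Ng et al. (2025) | General | Exact | Full DAG |
| Lee et al. (2026) | Linear | Finite sample | Full DAG |
| Wu (2026) | Bounded complexity | Approximate | Decoder and latent law, up to an orthogonal map |
| **This work** | **General** | **Approximate** | **Full DAG under a total correlation cap, and the price of missing edges** |

## 2 Problem Setting

**Setup.** In environment $u\in\{0,\dots,m\}$, the data follow
$$X=g(Z),\qquad Z_i=f_i^u(Z_{\mathrm{pa}(i)})+\sigma_i^u\zeta_i,\quad i\in[n]. \tag{1}$$
The $\zeta_i$ are independent standard Gaussians, $\mathrm{pa}(i)$ is the parent set in a DAG $G$, and $g$ is a $C^2$ diffeomorphism onto its image. We write $P^u$ for the law of $X$.

A *learned model* is any model of the form (1) with $n$ latent variables and smooth mechanisms. Its components carry hats. By rescaling, we take $\sigma_i^0=\hat\sigma_i^0=1$. Its *total correlation*, computed in environment 0, is
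$$\mathrm{TC}=D_{KL}\Big(\hat p^0\,\Big\|\prod_j\hat p^0_j\Big)=\sum_j I(\hat Z_j;\hat Z_{\widehat{\mathrm{pa}}(j)}).$$

**Approximate observational equivalence.** A learned model is an *$(\epsilon,\rho)$-fit* if there is a set $E\subseteq g(\mathbb R^n)$ such that, for every $u$,
$$P^u(E)\ge1-\rho\qquad\text{and}\qquad e^{-\epsilon}P^u\le\hat P^u\le e^{\epsilon}P^u\ \text{ on }E.$$
Thus its log-likelihood is correct to within $\epsilon$ outside a fraction $\rho$ of the data. Its *total variation error* is $\max_u\mathrm{TV}(P^u,\hat P^u)$.

An $(\epsilon,\epsilon)$-fit has total variation error at most $2\epsilon$. Conversely, for each $\rho>0$, a small total variation error $\epsilon$ gives a $(K_\rho\epsilon,\rho)$-fit. This follows from Markov's inequality and the mutual absolute continuity of the $P^u$.

The *price* of a DAG $\hat G$ is the infimum $C(\epsilon,\rho)$ of TC over all $(\epsilon,\rho)$-fits with that DAG. We define $C_{\mathrm{TV}}(\epsilon)$ in the same way for total variation error at most $\epsilon$.

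**Notations.** We write $\mathrm{an}(i)$ for the strict ancestors of $i$, and $G^*$ for the transitive closure of $G$. Nodes are numbered in a causal order. Logarithms are natural, and $H$ is Shannon entropy. Constants may depend on the true model but never on the learned one.

## 3 Network Codes for Latent DAGs

Suppose that $\hat G^*\cong G^*$, and identify the two node sets through an isomorphism. A *code* with alphabet size $Q$ has three ingredients.

- **Sources.** Node $i$ holds a uniform symbol $S_i\in\mathbb Z_Q$. The symbols are independent.
- **Links.** Node $i$ sends $M_i=(S_i+A_i \bmod Q,\ B_i)$ to its children in $\hat G$. The mask $A_i$ and the discrete message $B_i$ are functions of $M_{\widehat{\mathrm{pa}}(i)}$.
- **Demands.** Node $i$ must decode the symbols $S_{\mathrm{pa}(i)}$ of its true parents from $M_{\widehat{\mathrm{pa}}(i)}$.

The *error* of the code is the probability that some demand fails. Its *cost* is $\sum_iH(B_i)$, so a node sends its own masked symbol for free and pays for everything else. Let $c(Q,\rho)$ be the least cost over all isomorphisms and all codes with error at most $\rho$. Set
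$$\kappa=\lim_{\rho\to0}\liminf_{Q\to\infty}\frac{c(Q,\rho)}{\log Q},\qquad \kappa_0=\limsup_{Q\to\infty}\frac{c(Q,0)}{\log Q}.$$
Forwarding every symbol shows that $\kappa\le\kappa_0\le\binom n2$.

These problems include index coding (Birk and Kol, 1998). There, a sender knows $k$ symbols and broadcasts one message. Receiver $t$ knows the symbols indexed by a set $J_t$ and wants the symbol indexed by $d(t)\notin J_t$. If $N(Q)$ is the least number of messages that allows zero-error decoding over $\mathbb Z_Q$, the *broadcast rate* is $r=\lim_Q\log N(Q)/\log Q$. The limit exists because $N$ is monotone and submultiplicative.

**Proposition 1 (Index coding).** *For every index coding problem, there are DAGs $\hat G\subseteq G$ with $\hat G^*=G^*$ and $\kappa=\kappa_0=r$.*

The proof is in Appendix B.

## 4 Stable CRL with Latent Additive Noise Models

Ng et al. (2025) differentiate an equality of log-densities three times. An approximate equality cannot be differentiated, so we use finite differences of likelihood ratios.

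### 4.1 Third-Order Differences of Likelihood Ratios

Let $\xi_i=z_i-f_i^0(z_{\mathrm{pa}(i)})$ be the residuals in environment 0, and let $z(\xi)$ be the inverse map. The log-density ratio of $N\big(\frac{\beta}{1+\tau},\frac1{1+\tau}\big)$ to $N(0,1)$ is
$$\ell(t;\beta,\tau)=\beta t-\frac{\tau t^2}2-\frac{\beta^2}{2(1+\tau)}+\frac12\log(1+\tau).$$
With $\tau_i^u=(\sigma_i^u)^{-2}-1$ and $\beta_i^u=(1+\tau_i^u)(f_i^u-f_i^0)$, we have
$$\Phi^u(\xi):=\log\frac{dP^u}{dP^0}\big(g(z(\xi))\big)=\sum_i\ell\big(\xi_i;\beta_i^u(z_{\mathrm{pa}(i)}),\tau_i^u\big).$$
Dropping the superscript denotes the vector over $u=1,\dots,m$.

Along a learned sink, the learned log-likelihood ratios trace a parabola. To continue after integrating that sink out, we need Gaussian averages of $e^\Phi$. For a possibly degenerate Gaussian law $\nu=N(a,\Sigma)$ on $\mathbb R^n$, call node $i$ *idle* if $a_i=0$ and $\Sigma e_i=e_i$, and *active* otherwise. Call $\nu$ *admissible* if $\Sigma_{ll}=0$ for every ancestor $l$ of an active node. Define
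$$\Psi^u(\nu)=\log\int e^{\Phi^u}d\nu,$$
and let $\mathcal A$ be the set of admissible laws with finite $\Psi$.

**Lemma 1 (Parabolas come from lines).** *Under Assumption 1 below, the following holds almost surely. The map $\Psi$ is injective on $\mathcal A$. If a polynomial curve $\gamma$ of degree at most two lies in $\Psi(\mathcal A)$ at seven distinct parameter values, then there are unique $a,v,\Sigma$ with $N(a+tv,\Sigma)\in\mathcal A$ and*
$$\gamma(t)=\Psi\big(N(a+tv,\Sigma)\big)\quad\text{for all }t.$$
*If a node is active for some $t$, each of its ancestors $l$ has $v_l=\Sigma_{ll}=0$. In particular, $N(a,\Sigma+vv^\top)$ is admissible.*

The proof is in Appendix C.

### 4.2 Identifiability Theory

**Assumption 1 (Generic changes).** The true mechanisms are real-analytic and Lipschitz. Environment 0 is fixed, and $m\ge12n^2$. For $u\ge1$, all $f_i^u$ and $\sigma_i^u$ are drawn independently. Each $\log\sigma_i^u$ is a nondegenerate Gaussian. Each $f_i^u$ is a Gaussian process whose values and gradients at any finitely many distinct points have a nondegenerate joint law.

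Our theorems hold for almost every draw of the environments, simultaneously for all mixing functions and all learned models.

**Theorem 1 (Stable identifiability).** *Suppose that Assumption 1 holds.*

1. *(Latent DAG) There are $c,\rho_0,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, the DAG of every $(\epsilon,\rho_0)$-fit with $\mathrm{TC}<c\log(1/\epsilon)$ contains a copy of $G$. The same holds for total variation error at most $\epsilon$.*

2. *(Latent variables) Suppose that $\hat G^*\cong G^*$. For each $\alpha>0$ there are $K,\rho_0,\epsilon_0>0$ with the following property. Every $(\epsilon,\rho_0)$-fit with $\epsilon\le\epsilon_0$ admits an isomorphism $\pi:G^*\to\hat G^*$, signs $s_i$ and vectors $w_i$, where $s_i,w_i$ are functions of $\hat Z_{\widehat{\mathrm{pa}}(\pi(i))}$. With probability at least $1-\alpha$ over $\hat Z\sim\hat p^0$, the point $z=g^{-1}(\hat g(\hat Z))$ is defined, $|z|\le K$, and*
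$$|\xi_i-s_i\eta_{\pi(i)}|+|w_i-z_{\mathrm{pa}(i)}|\le K\epsilon\quad\text{for all }i,$$
*where $\eta_j=\hat Z_j-\hat f_j^0(\hat Z_{\widehat{\mathrm{pa}}(j)})$.*

The proof is in Appendix D. Part 2 needs no bound on TC. It says that each learned node generates one true noise term and can reconstruct the corresponding true parents from its learned parents, to the precision of the fit. These are the sources and demands of Section 3.

**Number of environments.** We use $12n^2+1$ environments for every DAG. The count in Ng et al. (2025) is smaller for sparse graphs and cubic in $n$ for dense ones.

**Discussion of assumptions.** To satisfy Assumption 1, start from any analytic Lipschitz mechanisms. Add $\psi(\tanh z_{\mathrm{pa}(i)})$, where $\psi$ is a Gaussian process with squared-exponential kernel, and perturb the log-variances. The perturbations can be arbitrarily small. We do not claim that the sufficient change conditions of Ng et al. (2025) alone imply our conclusions.

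### 4.3 Consequence for Estimation

Fix a cap $\bar C$ at least as large as the true total correlation. Let the laws $\tilde P^u$ be within $\epsilon/2$ of $P^u$ in total variation. They could be estimates, or laws whose noise is only nearly Gaussian. Among learned models with $\mathrm{TC}\le\bar C$ that lie within $\epsilon/2$ of every $\tilde P^u$, choose one with the fewest edges.

The true model is feasible. For small $\epsilon$, Theorem 1 shows that every feasible DAG contains $G$, so the chosen DAG is isomorphic to $G$. One way to enforce a cap is to bound the variances, since $\mathrm{TC}\le\frac12\sum_j\log\mathrm{Var}(\hat Z_j)$.

## 5 The Price of Missing Edges

**Theorem 2 (Price and coding cost).** *Suppose that Assumption 1 holds and that $\hat G^*\cong G^*$. Then*
$$\lim_{\rho\to0}\liminf_{\epsilon\to0}\frac{C(\epsilon,\rho)}{\log(1/\epsilon)}=\kappa$$
*and*
$$\kappa\le\liminf_{\epsilon\to0}\frac{C_{\mathrm{TV}}(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{C_{\mathrm{TV}}(\epsilon)}{\log(1/\epsilon)}\le\kappa_0 .$$

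The proof, in Appendix E, turns codes into learned models and learned models into codes. The constants $\kappa$ and $\kappa_0$ depend only on the two graphs.

**Example 1 (Forwarding).** Let $\hat G$ be the chain $1\to\dots\to n$, and let $G$ contain it. Let $n_j$ count the nodes before $j$ that have a child after $j$. Forwarding their symbols costs $\sum_jn_j\log Q$. Conversely, for $j<n$, the message $M_j$ must convey these $n_j$ symbols and $S_j$. Fano's inequality gives $H(B_j)\ge((1-\rho)(n_j+1)-1)\log Q-\log2$. Hence $C_{\mathrm{TV}}(\epsilon)\sim\sum_jn_j\log(1/\epsilon)$. For complete $G$, the constant is $\binom{n-1}2$.

**Example 2 (Two edges for the price of one).** Let $G$ have the edges $\{1,2\}\to3$ and $\{1,2,3\}\to\{4,5\}$. Obtain $\hat G$ by deleting $2\to4$ and $1\to5$. Forwarding costs $2\log Q$, but the single message $B_3=S_1+S_2 \bmod Q$ serves both nodes. Node 4 can learn $S_2$ only through $B_3$, so this is optimal and $C_{\mathrm{TV}}(\epsilon)\sim\log(1/\epsilon)$.

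Proposition 1 and Theorem 2 give the following.

**Corollary 1.** *For every index coding problem with broadcast rate $r$, there are DAGs $\hat G\subseteq G$ such that, under Assumption 1, $C_{\mathrm{TV}}(\epsilon)\sim r\log(1/\epsilon)$.*

For five receivers on a cycle, each knowing the symbols wanted by its two neighbors, $r=5/2$ (Blasiak et al., 2013). So the constant need not be an integer. A general formula for it would also give every index coding rate, and index coding is known to encode arbitrary network coding instances (Effros et al., 2015).

## 6 Conclusion

A latent Gaussian ANM can hide a true edge only by paying total correlation of order at least $\log(1/\epsilon)$. Capping that quantity stabilizes the full DAG. When the ancestral relations are correct, the sharp price is a network coding cost.

Three questions remain open. We do not know whether $\kappa=\kappa_0$ always holds, which is an analogue of the zero-error question of Langberg and Effros (2011). We have not determined the constant for learned DAGs with extra ancestral relations. Finally, our thresholds come from compactness arguments and are not explicit.

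# Appendices

## A Extended Discussion of Related Works

**Exact identifiability.** General environments were studied by Jin and Syrgkanis (2023), Zhang et al. (2024) and Ng et al. (2025). We take the model and the strategy of removing sinks from the last of these, which builds on the sink property of Rolland et al. (2022).

**Approximate identifiability.** Positive results cover linear mixing (Acartürk et al., 2024; Lee et al., 2026), nearly isometric mixing (Buchholz and Schölkopf, 2024), and classes that are compact or of bounded complexity (Cao et al., 2026; Wu, 2026). Nielsen et al. (2025) show that softmax models can be close in likelihood while their representations differ.

Closest in spirit is Li (2026). In a linear Gaussian setting, that work shows that a necessary edge can disappear under arbitrarily small perturbations as a coefficient diverges, and that limiting amplification prevents this. Total correlation is a familiar regularizer for disentanglement (Kim and Mnih, 2018).

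**Techniques.** Signalling with a staircase goes back to Witsenhausen (1968). Reading Gaussian signals as strings of digits follows Avestimehr et al. (2011). Example 2 adapts the butterfly of Ahlswede et al. (2000). The covering by translates in Appendix B is standard in index coding (Alon et al., 2008; Langberg and Effros, 2011). The net argument in Lemma 2 follows Sauer et al. (1991).

## B Proof of Proposition 1

Let $\hat G$ have one source per symbol, one relay, and one node per receiver. Draw edges from every source to the relay, from the relay to every receiver, and from the sources in $J_t$ to receiver $t$. Give the sources and receivers distinct positive numbers of private leaf children. Obtain $G$ by adding the edges $d(t)\to t$.

Then $G^*=\hat G^*$. The non-leaves have distinct numbers of descendants. So an automorphism of $G^*$ can only permute sibling leaves, and it preserves $G$. With zero masks and an optimal index code at the relay, we get $\kappa_0\le r$.

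Conversely, take a code with error at most $\rho\in(0,1/2)$, and let $B$ be the relay's paid message. Sources have no inputs, so their broadcasts are equivalent to their symbols. The relay's masked symbol is independent of the source symbols. Fix it at a value for which the receivers' error is at most $\rho$.

Put $h=H(B)/(1-2\rho)$. By Markov's inequality, the values of $B$ with probability at least $e^{-h}$ have total probability at least $2\rho$. Hence some set $F\subseteq\mathbb Z_Q^k$ of density at least $\rho e^{-h}$ has a constant message and is decoded correctly.

A random choice shows that at most $1+\rho^{-1}e^hk\log Q$ translates of $F$ cover $\mathbb Z_Q^k$. The sender names a translate containing its symbols, and each receiver shifts, decodes and shifts back. This is a zero-error code, so $\log N(Q)\le h+O_\rho(\log\log Q)$. Letting $Q\to\infty$ and then $\rho\to0$ gives $r\le\kappa$. ∎

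## C Proof of Lemma 1

### C.1 Gaussian Averages

A *test environment* $e$ consists of arbitrary smooth functions $\beta_i(z_{\mathrm{pa}(i)})$ and constants $\tau_i>-1$. It defines $\Phi^e$ and $\Psi^e$ as in Section 4.1. Write $\beta(z)=(\beta_i(z_{\mathrm{pa}(i)}))_i$ and $T=\mathrm{diag}(\tau)$.

When $\beta$ is constant, $\Psi^e(N(a,\Sigma))$ is finite exactly when $I+\Sigma^{1/2}T\Sigma^{1/2}\succ0$. With $W=(I+\Sigma T)^{-1}$, it equals
$$\Lambda(a,\Sigma;\beta,\tau)=\tfrac12\beta^\top W\Sigma\beta+\beta^\top Wa-\tfrac12a^\top TWa+\tfrac12\log\det W+\sum_i\ell(0;\beta_i,\tau_i). \tag{2}$$

Under an admissible law, the idle coordinates are independent standard Gaussians, and all descendants of idle nodes are idle. Their factors integrate to one in reverse causal order. The ancestors of active nodes are deterministic. So, for every test environment,
$$\Psi^e(N(a,\Sigma))=\Lambda(a,\Sigma;\beta(z(a)),\tau), \tag{3}$$
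and the parameters of idle nodes do not affect this value. At $\tau=0$ we have $\Lambda=\beta^\top a+\frac12\beta^\top(\Sigma-I)\beta$, which does depend on $\beta_i$ whenever $i$ is active.

### C.2 Transfer of Linear Relations

**Lemma 2.** *Almost surely, the following holds for all $\nu_1,\dots,\nu_4\in\mathcal A$ and all $c_1,\dots,c_4$ with sum zero. If $\sum_rc_r\Psi(\nu_r)=0$, then $\sum_rc_r\Psi^e(\nu_r)=0$ for every test environment with sufficiently small $\tau$.*

*Proof.* After reordering, take $c_1=1$. Describe $\nu_r$ by $(z(a_r),\Sigma_r)$. The data $x$ of a relation then have $D=2+4n+2n(n+1)<m$ real coordinates. Split the parameter space into finitely many locally closed pieces, according to which parent configurations $z(a_r)_{\mathrm{pa}(i)}$ coincide.

On one piece, (3) writes the relation in environment $u$ as $F(x,y^u(x))=0$. Here $y^u(x)$ lists $\tau^u$ and the values of the $\beta_i^u$ at the distinct configurations. The $y^u(x)$ are independent, and their densities are locally bounded, locally uniformly in $x$. The function $F(x,\cdot)$ is analytic on a convex open set containing $\{\tau=0\}$. If it vanishes identically, the conclusion holds.

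Otherwise its zero at $y^u(x)$ has finite order. So some $y$-derivative $F_u$ of $F$, possibly $F$ itself, vanishes there while a partial derivative $\partial_{y_{s_u}}F_u$ does not.

Failure of the lemma is therefore covered by countably many events of the following kind. We are given a compact set $\mathcal K$ in one piece, closed boxes $Y_u$, and an integer $L$, with $F_u$ Lipschitz and $|\partial_{y_{s_u}}F_u|\ge1/L$ on $\mathcal K\times Y_u$. The event is that:

- every $y^u$ is $L$-Lipschitz on $\mathcal K$; and
- for some $x\in\mathcal K$, every $y^u(x)$ is a zero of $F_u(x,\cdot)$ at distance at least $1/L$ from the complement of $Y_u$.

Take a $\delta$-net of $\mathcal K$ with $O(\delta^{-D})$ points. For small $\delta$, the event forces some net point $x'$ to have $y^u(x')\in Y_u$ and $|F_u(x',y^u(x'))|=O(\delta)$ for all $u$. For a fixed $x'$, this has probability $O(\delta^m)$. The event thus has probability $O(\delta^{m-D})$ for every small $\delta$, so it is null. ∎

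Apply Lemma 2 with constant $\beta$. In (2), compare the quadratic terms in $\beta$ for $T=sI$, the linear terms for $T=0$, and the $\tau_l$-derivatives at the origin. This gives
$$\sum_rc_r\Sigma_r^k=0\ \ (k\ge1),\qquad\sum_rc_ra_r=0,\qquad\sum_rc_ra_{r,l}^2=0\ \ (l\in[n]). \tag{4}$$

### C.3 Completion of the Proof

Taking $c=(1,-1,0,0)$ in (4) proves injectivity, and hence uniqueness.

Write $\gamma(t)=\Psi(N(a_t,\Sigma_t))$ at the seven points. The third divided difference over any four of them is a relation with nonzero coefficients. By (4), each of $\Sigma_t$, $\Sigma_t^3$, $a_t$ and $a_{t,l}^2$ agrees at the seven points with a polynomial of degree at most two. The cube of the polynomial for $\Sigma_t$ has degree at most six, so it must itself have degree at most two. A nonzero symmetric matrix has a nonzero cube, so $\Sigma_t=\Sigma$ is constant. Likewise, $a_t=a+tv$.

A node that is active for some $t$ is active for all but at most one $t$. Its ancestors $l$ therefore have $\Sigma_{ll}=0$. Suppose that one of them has $v_l\ne0$, and take the first such $l$. Then $z_l(a+tv)$ is injective in $t$, and $l$ has a child $i$ that is active at four of the seven points.

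At these four points the parent configurations of $i$ are distinct. A test environment with $\tau=0$ can therefore change one term of the divided difference, through $\beta_i$, without changing the others. This contradicts Lemma 2.

Thus every $N(a+tv,\Sigma)$ is admissible, and the parent configurations of active nodes do not vary with $t$. By (2) and (3), $\Psi(N(a+tv,\Sigma))$ is finite and quadratic in $t$. It therefore equals $\gamma(t)$ everywhere. ∎

## D Proof of Theorem 1

In the learned environment 0, the residual vector $\eta$ is standard Gaussian. The learned log-likelihood ratios are $\sum_jq_j(\eta_j)$, where $q_j^u(t)=\ell(t;\hat\beta_j^u,\hat\tau_j^u)$. We identify $q_j$ with its parameters $(\hat\beta_j^u,\log(1+\hat\tau_j^u))_u\in\mathbb R^{2m}$. It is a function of $\hat z_{\widehat{\mathrm{pa}}(j)}$, and hence of $\eta_{\widehat{\mathrm{an}}(j)}$.

A *grid* is a product of $n$ lists of seven real numbers. A *table for $\hat G$* consists of a grid and an entry $(\eta,q_1,\dots,q_n,\xi)$ at each grid point $\eta$. Here $\xi\in\mathbb R^n$, and $q_j$ depends only on the grid indices of the ancestors of $j$. Tables form a Euclidean space.

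The *defect* of a table lists the vectors $\sum_jq_j(\eta_j)-\Phi(\xi)$ over its entries. A table is *exact* if its defect is zero and each list has distinct elements. A learned model fills in a table on any grid, with $\xi$ the true residual of $g^{-1}(\hat g(\hat z))$, or zero if this is undefined.

We use three lemmas, proved in Sections D.1–D.3.

**Lemma 3 (Random tables).** *For each $\alpha>0$ there are $R,\rho_0,\epsilon_0>0$ such that the following holds for every $(\epsilon,\rho_0)$-fit with $\epsilon\le\epsilon_0$. On a grid of independent standard Gaussians, with probability at least $1-\alpha$, all entries map into $E$, the table has norm at most $R$, each list is $1/R$-separated, and the defect is at most $2\epsilon$ in every coordinate.*

**Lemma 4 (Exact tables).** *Let $(\eta,q,\xi)$ and $(\eta^{[k]},q^{[k]},\xi^{[k]})$, $k\in[n]$, be entries of exact tables for $\hat G$. Suppose that $\eta_k^{[k]}\ne\eta_k$ for all $k$, and that whenever $k\to j$ is not an edge of $\hat G$,*
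$$q_j^{[k]}=q_j,\qquad\text{and}\qquad\eta_j^{[k]}=\eta_j\ \text{ if }j\ne k. \tag{5}$$

*(a) Some permutation $\pi$ embeds $G$ in $\hat G$.*

*(b) If also $\hat G^*\cong G^*$, then $\pi$ is an isomorphism of the closures, and there are signs $s_i$ with $\xi_i=s_i\eta_{\pi(i)}$ and $q_{\pi(i)}=\ell(\cdot\,;s_i\beta_i(z_{\mathrm{pa}(i)}),\tau_i)$, where $z=z(\xi)$.*

The *true table* on a grid is the table for $G^*$ with $\xi=\eta$ and $q_i=\ell(\cdot\,;\beta_i(z_{\mathrm{pa}(i)}),\tau_i)$.

**Lemma 5 (First-order rigidity).** *Almost surely, for almost every grid, the derivative of the defect with respect to $(q,\xi)$ is injective at the true table.*

**Proof of part 1.** Suppose that $G$ does not embed in $\hat G$. Draw $\hat Z\sim\hat p^0$. Obtain $\hat Z^{[k]}$ by resampling coordinate $k$ from its conditional law given the others. All these vectors have law $\hat p^0$, and their entries satisfy (5). Complete each residual vector to a grid with fresh Gaussians. By Lemma 3, all $n+1$ tables satisfy its conclusions with probability at least $3/4$.

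Since $\eta_k$ is independent of $\hat Z_{<k}$, data processing gives
$$I(\eta_k;\eta_k^{[k]})\le I(\eta_k;\hat Z_{-k})=I(\hat Z_k;\hat Z_{>k}\mid\hat Z_{<k})\le\mathrm{TC}.$$
Two independent standard Gaussians are within $\delta$ of each other with probability at most $\delta$. Data processing for the indicator of this event gives
$$\Pr\big(|\eta_k-\eta_k^{[k]}|\le\delta\big)\le\frac{\mathrm{TC}+\log2}{\log(1/\delta)}.$$
For $\delta=e^{-4n(\mathrm{TC}+1)}$, all $n$ differences exceed $\delta$ with probability at least $3/4$.

Consider the linear space of $(n+1)$-tuples of tables whose first entries satisfy (5). Let $\mathcal E$ be the sum of squared defects. Let $\Delta$ be the product of all differences within lists and all differences $\eta_k-\eta_k^{[k]}$. Both functions are analytic, and Lemma 4(a) shows that $\mathcal E=0$ implies $\Delta=0$.

The Łojasiewicz inequality states that, for two such functions, $|\Delta|^p\le K|\mathcal E|$ on any given closed ball, for some $p,K>0$ (Bierstone and Milman, 1988, Theorem 6.4). At an outcome in both events above, it yields $\delta^{np}=O(\epsilon^2)$. Hence $\mathrm{TC}\ge c\log(1/\epsilon)$ for small $\epsilon$. There are finitely many $\hat G$, and the total variation statement follows from Section 2. ∎

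**Proof of part 2.** A *type* $\lambda=(\pi,s)$ is an isomorphism $G^*\to\hat G^*$ together with signs. Let $N$ be the number of types. Given $\eta$, a type prescribes $(q,\xi)$ through Lemma 4(b). Let $d_\lambda(\eta)$ be the distance from the learner's $(q,\xi)$ to the prescribed value.

*Step 1: some type is close.* A table for $\hat G$ is also a table for $\hat G^*$. In an exact table, each entry and its neighbors along the $n$ axes satisfy the hypotheses of Lemma 4 for $\hat G^*$. Thus $\min_\lambda d_\lambda=0$ at every entry. Lemma 3 and compactness now show that, for any $\delta>0$ and sufficiently small $\epsilon$, we have $\min_\lambda d_\lambda\le\delta$ with probability at least $1-\alpha$. On this event we may also assume that the entry is bounded, maps into $E$, and has defect at most $2\epsilon$.

*Step 2: the error is linear.* Put $\gamma=(\alpha/N)^{7^n}$. Choose a compact set of grids with Gaussian measure greater than $1-\gamma$ on which Lemma 5 applies. By Taylor's theorem there are $\delta,K>0$ with the following property: on these grids, a table that is entrywise within $\delta$ of the true table and has defect at most $2\epsilon$ is entrywise within $K\epsilon$ of it.

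Let $\mathcal B_\lambda$ be the set of $\eta$ with defect at most $2\epsilon$ and $K\epsilon<d_\lambda(\eta)\le\delta$. Jensen's inequality, applied once per coordinate, shows that a random grid lies entirely in $\mathcal B_\lambda$ with probability at least $\Pr(\mathcal B_\lambda)^{7^n}$. If $\Pr(\mathcal B_\lambda)\ge\alpha/N$, some such grid lies in our compact set after relabeling by $\lambda$, which is a contradiction. Hence $\min_\lambda d_\lambda\le K\epsilon$ with probability at least $1-2\alpha$.

*Step 3: decoding.* The vectors $\hat\tau_j$ are constant, and the vectors $\tau_i$ are distinct. For small $\epsilon$, only one $\pi$ can therefore occur. On the event of Step 2, for some signs $s_i$,
$$|\hat\beta_{\pi(i)}-s_i\beta_i(z_{\mathrm{pa}(i)})|\le K'\epsilon. \tag{6}$$

The map $(s,w)\mapsto s\beta_i(w)\in\mathbb R^m$ is injective. Indeed, $2\beta_i(w)=\Psi(\nu_1)-\Psi(\nu_{-1})$, where $\nu_t$ fixes the ancestors of $i$ with $z_{\mathrm{pa}(i)}=w$, fixes $\xi_i=t$, and leaves the other nodes idle. By Lemma 2, a coincidence $s\beta_i(w)=s'\beta_i(w')$ would hold for all test functions, forcing $(s,w)=(s',w')$.

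By Fubini's theorem, $\beta_i$ also has injective derivative at almost every $w$. So the map has a Lipschitz inverse on $\{\pm1\}\times\mathcal K_i$, for any compact set $\mathcal K_i$ of such points. Choose these sets to contain all $z_{\mathrm{pa}(i)}$ with $P^0$-probability at least $1-\alpha$.

Define the decoded pair $(s_i,w_i)$ as the first point of a dense sequence in $\{\pm1\}\times\mathcal K_i$ whose image is within $2K'\epsilon$ of $\hat\beta_{\pi(i)}$, with a default value if there is none. It is a function of the learned parents. By (6), it has the correct sign and error $O(\epsilon)$, outside an event of probability $O(\alpha)$. Rescaling $\alpha$ completes the proof. ∎

### D.1 Proof of Lemma 3

Every grid point is standard Gaussian. On $E$, the defect is at most $2\epsilon$ in each coordinate, and the learned law is within a factor $e^{\epsilon}$ of the true law. Moreover, $\mathbb E\,e^{q_j^u(\eta_j)}=1$.

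By a union bound and Markov's inequality, the following hold with probability at least $1-\alpha$, with bounds independent of the learner. All entries map into $E$, all $\xi$ and $\eta$ are bounded, the lists are separated, and all $q_j^u(\eta_j)$ are bounded above.

The sums $\sum_jq_j^u(\eta_j)$ are then bounded, so each term is also bounded below. Interpolation along axis $j$ bounds the coefficients of $q_j^u$. The bound on the constant coefficient keeps $1+\hat\tau_j^u$ away from zero. ∎

### D.2 Proof of Lemma 4

**Gaussian structure.** In an exact table, let $\Theta_j=\sum_{k\le j}q_k(\eta_k)$. We show by backward induction that $\Theta_j\in\Psi(\mathcal A)$ at every entry. First, $\Theta_n=\Psi(N(\xi,0))$. Given the claim for $j$, Lemma 1 along axis $j$ yields
$$\Theta_{j-1}+q_j(t)=\Psi\big(N(a_{j-1}+tv_j,\Sigma_j)\big). \tag{7}$$
Exponentiate and average over $t\sim N(0,1)$. This gives $\Theta_{j-1}=\Psi(N(a_{j-1},\Sigma_j+v_jv_j^\top))$.

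Since $\Theta_0=0=\Psi(N(0,I))$, injectivity gives
$$a_j=\sum_{k\le j}\eta_kv_k,\qquad\Sigma_j=\sum_{k>j}v_kv_k^\top,\qquad a_n=\xi,\qquad\Sigma_0=I.$$
So the $v_j$ are orthonormal. Let $V_j$ be the span of $v_{j+1},\dots,v_n$.

Suppose that two entries, unprimed and primed, have the same $q_j$. Evaluating (7) at $t=0,1$ for both gives a four-term relation. By Lemma 2, (2) and (3),
$$\beta(z)^\top(I+\Sigma_jT)^{-1}v_j=\beta(z')^\top(I+\Sigma_j'T)^{-1}v_j' \tag{8}$$
for all test functions $\beta$ and all small diagonal $T$. We may evaluate at $z=z(\xi)$ and $z'=z(\xi')$ because $\xi$ agrees with $a_{j-1}$ on the ancestors of the nodes active in (7), and likewise for $\xi'$.

**The permutation.** Let $b_k=\xi^{[k]}-\xi$. By (5), the two entries share the curve (7) at step $k$. Hence
$$b_k\in(\eta_k^{[k]}-\eta_k)v_k+V_k,\qquad\text{so}\qquad V_{k-1}=\mathbb Rb_k\oplus V_k.$$
Call $J\subseteq[n]$ a *coordinate set* for a subspace if projection onto $\mathbb R^J$ is bijective on that subspace. Start with $J_0=[n]$. Given a coordinate set $J_{k-1}$ for $V_{k-1}$, form the matrix whose columns are $b_k$ and a basis of $V_k$, restricted to the rows $J_{k-1}$. Expand its nonzero determinant along the first column. Some $i\in J_{k-1}$ has $b_{k,i}\ne0$ and leaves a coordinate set $J_k=J_{k-1}\setminus\{i\}$ for $V_k$. Set $\pi(i)=k$.

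We claim that the rational function
$$T\mapsto\big[(I+\Sigma_kT)^{-1}v_k\big]_i\quad\text{is not identically zero.} \tag{9}$$
Let $T$ equal $s$ on $J=J_k$ and zero elsewhere. As $s\to\infty$, the vector tends to $v_k-(\Sigma_k)_{\cdot J}(\Sigma_k)_{JJ}^{-1}(v_k)_J$. This limit is a nonzero element of $V_{k-1}$ that vanishes on $J$, so its $i$-th coordinate is nonzero.

By (9), node $i$ is active for some $t$ in (7) at step $k$. By Lemma 1, $b_k$ then vanishes on the ancestors of $i$. Since $b_{k,i}\ne0$, we obtain
$$z_i^{[\pi(i)]}\ne z_i. \tag{10}$$

**Part (a).** Let $l\to i$ be a true edge, and put $k=\pi(l)$ and $j=\pi(i)$. If $k\to j$ is absent, then (8) holds with $z'=z^{[k]}$. By (10), the parent configurations of $i$ in $z$ and $z'$ differ. Choose $\beta_i$ equal to one at the first and zero at the second, and set all other test functions to zero. Then (8) contradicts (9).

**Part (b).** The closures have equally many edges, so $\pi$ is an isomorphism between them. Suppose that some $v_j$ is not a signed coordinate vector, and take the last such $j$. Put $i=\pi^{-1}(j)$, choose $l\ne i$ with $v_{j,l}\ne0$, and put $k=\pi(l)$. Orthogonality gives $\Sigma_je_l=0$.

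By Lemma 1, $l$ is not an ancestor of $i$, so $k\to j$ is absent. Use primes for entry $[k]$. Equation (8) with constant $\beta$ gives $v_j'=v_j$ at order zero in $T$, and $\Sigma_j'e_l=\Sigma_je_l=0$ at order one. The last identity of (4), applied to the same relation, gives $a'_{j-1,l}=a_{j-1,l}$. Since $\eta_j'=\eta_j$, we get $\xi_l'=\xi_l$. This contradicts $b_{k,l}\ne0$.

Thus every $v_j$ is a signed coordinate vector, and the construction of $\pi$ forces $v_{\pi(i)}=s_ie_i$. The formula for $q_{\pi(i)}$ follows from (3) and (7). ∎

### D.3 Proof of Lemma 5

By Fubini's theorem, it suffices to fix a grid with distinct list elements and prove injectivity almost surely.

Let $y$ list the $\tau_i$, together with the values and gradients of the $\beta_i$ at the distinct parent configurations in the grid. The observed vectors $y^1,\dots,y^m$ are independent and have densities. We use the following fact.

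> For a fixed list of at most $m$ analytic functions of $y$, almost surely every linear relation that holds at $y^1,\dots,y^m$ is an identity.

Indeed, while the space of surviving relations contains a non-identity, the next sample almost surely lowers its dimension. We apply this to finitely many lists.

Write $\Phi_i$ for the sum of the first $i$ terms of $\Phi$. In the environment described by $y$, the conditional means of $\xi_i$ and $\xi_i^2-1$ are
$$\mu_i=\frac{\beta_i}{1+\tau_i},\qquad\omega_i=\mu_i^2-\frac{\tau_i}{1+\tau_i}.$$
At a given grid point, a *remainder of node $c$* is a function of $y$ of the form
$$R_c=\mu_c\,(p_0+\nabla\Phi_{c-1}\cdot x^1)+\omega_c\,(p_1+\nabla\Phi_{c-1}\cdot x^2)+\nabla\mu_c\cdot w^1. \tag{11}$$
Here $\nabla\Phi$ is taken in $\xi$, and $\nabla\mu_c$ in the parent variables. Remainders lie in the span of at most $3n$ fixed functions. Constant test functions make $\nabla\Phi_{c-1}$ an arbitrary vector. So a remainder that does not depend on $(\beta_c,\nabla\beta_c)$ has all its coefficients equal to zero.

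Let $(\dot q,\dot\xi)$ lie in the kernel. Each $\dot q_i^u$ is a quadratic whose coefficients depend only on $\eta_{\mathrm{an}(i)}$. Differentiating the normalization shows that it has mean zero under the conditional law of $\xi_i$ in environment $u$.

We prove by backward induction that, in all observed environments,
$$\sum_{j\le i}\dot q_j(\eta_j)=\nabla\Phi_i\cdot x+\sum_{c>i}R_c. \tag{12}$$
Here $x\in\mathbb R^i$ is a function of $\eta_{\le i}$ that does not depend on the environment. Each $R_c$ is a remainder that depends on the grid point only through $\eta_{\mathrm{an}(c)}$, and it vanishes unless $\mathrm{an}(c)\subseteq[i]$. For $i=n$, take $x=\dot\xi$.

*Removing remainders.* Take a third divided difference of (12) in $t=\eta_i$. The left side vanishes. Only remainders of children of $i$ survive, because the last ancestor of a node is one of its parents. The relation involves at most $4n+12n(n-1)\le m$ functions, so it is an identity in $y$.

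Suppose that it contains a nonzero remainder, and let $c$ be the last child with one. The four parent configurations of $c$ are distinct. That remainder therefore depends on variables $(\beta_c,\nabla\beta_c)$ that occur in no other term, which is impossible. Hence all remainders of children of $i$ vanish.

*The dependence on $t$.* It follows that $\nabla\Phi_i\cdot x$ is quadratic in $t$, identically in $y$. By (12), its increments in $t$ depend on the other coordinates only through $\eta_{\mathrm{an}(i)}$. This statement consists of relations among at most $4n$ functions each, so it too holds identically. Now
$$\nabla\Phi_i\cdot x=\nabla\Phi_{i-1}\cdot x_{<i}+(\beta_i-\tau_it)\,x_i+(t-\mu_i)\,\nabla\beta_i\cdot w,$$
where $w$ is the derivative of $z_{\mathrm{pa}(i)}$ in the direction $x$.

The variables $\beta_i,\tau_i,\nabla\beta_i$ are free and do not occur in the first term. So the two properties just established hold separately for $\nabla\Phi_{i-1}\cdot x_{<i}$, $x_i$, $tx_i$, $w$ and $tw$. Consequently,
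$$x_{<i}=x^0+tx^1+(t^2-1)x^2,\qquad x_i=p_0+p_1t,\qquad w=w^0+tw^1,$$
and $p_0$, $p_1$, $w^1$, $\nabla\Phi_{i-1}\cdot x^1$ and $\nabla\Phi_{i-1}\cdot x^2$ depend on the grid point only through $\eta_{\mathrm{an}(i)}$.

*Integrating.* Both sides of (12) are now quadratic polynomials in $t$. Averaging under the conditional law of $\xi_i$ removes $\dot q_i$. It gives (12) for $i-1$, with $x^0$ in place of $x$ and with $R_i$ given by (11).

At $i=0$, we have $\sum_cR_c=0$, a relation among at most $3n^2$ functions. Considering its last nonzero term shows, as before, that all remainders vanish. Thus $p_0=p_1=0$ and $x^1=x^2=0$ at every stage. Hence $\dot\xi=0$, and (12) gives $\dot q=0$. ∎

## E Proof of Theorem 2

We first relate total correlation to entropy. Abbreviate $\hat f_j=\hat f_j^0(\hat Z_{\widehat{\mathrm{pa}}(j)})$. For an absolute constant $c_1$,
$$H(\lfloor\hat Z_j\rfloor)-c_1\le I(\hat Z_j;\hat Z_{\widehat{\mathrm{pa}}(j)})\le H(\lfloor\hat f_j\rfloor)+c_1. \tag{13}$$
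The first inequality holds because $H(\lfloor\hat Z_j\rfloor\mid\hat f_j)$ is bounded. The second holds because, given $\lfloor\hat f_j\rfloor$, the input to the Gaussian channel has variance at most one.

We prove two statements.

**(I)** For every small $\alpha>0$ there is $\rho>0$ such that each $(\epsilon,\rho)$-fit with small $\epsilon$ satisfies
$$c\big(\lceil1/\epsilon\rceil,4\sqrt\alpha\big)\le\frac{1+\alpha}{1-\sqrt\alpha}\,\mathrm{TC}+O_\alpha(1).$$

**(II)** There is $K$ such that, for large $Q$ and $\epsilon_Q=K(\log Q)/Q$, every code with error at most $\rho$ gives an $(\epsilon_Q,K\rho+\epsilon_Q)$-fit with
$$\mathrm{TC}\le\text{cost}+(K\rho+o(1))\log Q.$$

Since $\log(1/\epsilon_Q)\sim\log Q$, these two statements give the first identity of the theorem. By the comparison in Section 2, (I) also gives the lower bound in total variation, and (II) with $\rho=0$ gives the upper bound.

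### E.1 From a Learned Model to a Code

Apply Theorem 1(2), identify nodes through $\pi$, and call its event *good*. Constants in this subsection may depend on $\alpha$.

**Nearly uniform symbols.** Partition each coordinate axis into half-open intervals of length $b\le1$. Define recursively
$$Y_i=f_i^0(\bar w_i)+s_i\eta_i,$$
where $\bar w_i$ is the projection of $w_i$ onto the closure of the cube containing $Y_{\mathrm{pa}(i)}$. Projection does not increase the distance to $Y_{\mathrm{pa}(i)}$. By induction and the Lipschitz property, on the good event,
$$|Y-z|=O(\epsilon),\qquad|w_i-Y_{\mathrm{pa}(i)}|=O(\epsilon),\qquad|Y|\le K', \tag{14}$$
with constants independent of $b$.

At every point, $|\bar w_i-Y_{\mathrm{pa}(i)}|_\infty\le b$ and $\hat p^0(\hat Z)=\prod_i\varphi(Y_i-f_i^0(\bar w_i))$, where $\varphi$ is the standard Gaussian density. Fix $b$ so small that this density varies by a factor of at most $1+\alpha$ while $Y$ stays in any one cube meeting the ball of radius $K'$.

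Put $Q=\lceil1/\epsilon\rceil$ and $\delta=b/Q$. Write $\hat Z=U+\delta N$, with $U\in[0,\delta)^n$ and $N\in\mathbb Z^n$. Condition on $U$ and on the cube $\mathcal C$ containing $Y$. Let $S_i\in\{0,\dots,Q-1\}$ be the residue of $\lfloor Y_i/\delta\rfloor$ modulo $Q$.

Given the earlier coordinates, $Y_i$ runs through an arithmetic progression of step $\delta$ as $N_i$ varies. So $S$ is in bijection with the possible values of $\hat Z$. If $\mathcal C$ meets the ball, the conditional law of $S$ is within a factor $1+\alpha$ of uniform. Moreover,
$$s_iN_i=S_i+F_i,$$
where, for fixed $(U,\mathcal C)$, the integer $F_i$ is a function of $\hat Z_{\widehat{\mathrm{pa}}(i)}$.

**The code.** Let $L$ be a large constant integer. Node $i$ reconstructs $\hat Z_{\widehat{\mathrm{pa}}(i)}$ from its inputs, uses the mask $A_i=F_i\bmod Q$, and sends
$$B_i=\Big(s_i,\ \lfloor F_i/Q\rfloor,\ \lfloor LA_i/Q\rfloor,\ F_i\bmod L,\ (S_l\bmod L)_{l\in\mathrm{an}(i)}\Big).$$
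A child recovers the integer $S_i+F_i$ once it knows whether the sum $S_i+A_i$ wrapped around $Q$. It wrapped exactly when the masked symbol is smaller than $A_i$. Comparing the values $\lfloor L\,\cdot/Q\rfloor$ of the two decides this unless they tie. For uniform symbols, a tie has probability at most $1/L+1/Q$.

Without a tie, the child obtains $\hat Z_i$ and $S_i\bmod L$, so the recursion continues. A node that receives a tie or an abort message sends an abort message. This adds at most $\log2$ to its entropy.

On the good event, (14) locates each demanded symbol to within $O(\epsilon/\delta)=O(1)$. For large $L$, the forwarded residue then determines it exactly. Take $L\ge n/\alpha$ as well.

**Cost and error.** The number $b\lfloor F_i/Q\rfloor$ is within $3b$ of $s_i\hat Z_i$. So the displayed $B_i$ takes boundedly many values given $\lfloor\hat Z_i\rfloor$, and (13) yields
$$\sum_iH(B_i\mid U,\mathcal C)\le\mathrm{TC}+O(1).$$
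With probability at least $1-\sqrt\alpha$ over $(U,\mathcal C)$, the good event has conditional probability at least $1-\sqrt\alpha$. Fix such a pair whose conditional entropy sum is at most $(\mathrm{TC}+O(1))/(1-\sqrt\alpha)$. Its cube meets the ball.

If two laws satisfy $p'\le(1+\alpha)p$, then $H(p')\le\sum p'\log(1/p)\le(1+\alpha)H(p)$. Passing to uniform symbols therefore gives the cost in (I). The error is at most $(1+\alpha)\sqrt\alpha+2\alpha\le4\sqrt\alpha$. ∎

### E.2 From a Code to a Learned Model

**Symbols.** Put $N_i=\lfloor Qz_i\rfloor$ and $S_i=N_i+r_i\bmod Q$, and run the code on these symbols. A uniformly random shift $r$ makes $S$ uniform. Conditioning reduces entropy, so we can fix $r$ such that $\sum_iH(B_i)$ in the true environment 0 is at most the cost of the code.

Periodized Gaussian densities are bounded. Hence, in every environment, the law of $S$ is at most a constant times the uniform law, and decoding fails with probability $O(\rho)$.

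Let $R=\lceil\log Q\rceil$. Inside each cell of mesh $1/Q$ in $[-R,R]$, keep the central closed interval of relative length $1-1/Q$. Let $\Gamma$ be their union. The true variables have bounded marginal densities and, by the Lipschitz property, Gaussian tails. So $Z\notin\Gamma^n$ has probability $O(R/Q)$ in every environment.

**Signals.** Let $A_i'\in\{0,\dots,Q-1\}$ be the residue of $A_i+r_i$. Define the coarse estimate
$$\bar z_i=\tfrac18\Big(\lfloor8(N_i+A_i')/Q\rfloor-\lfloor8A_i'/Q\rfloor\Big),$$
which is within $1/8$ of $N_i/Q$. On $\Gamma^n$, enumerate the values of the tuple
$$\big(B_i,\ \lfloor8A_i'/Q\rfloor,\ (\bar z_l)_{l\in\mathrm{an}(i)}\big)$$
by an index $k_i\in\{0,1,\dots\}$. Since $B_i$ is a function of $S$, we have $k_i\le Q^{O(1)}$. For $z\in\Gamma^n$, set
$$h_i(z)=z_i+D_i,\qquad D_i=A_i'/Q+4Rk_i.$$

The integer $\lfloor Qh_i\rfloor$ determines $k_i$ and $N_i+A_i'$. It therefore determines $M_i$, $\bar z_i$ and the coarse estimates of all ancestors. Consequently, the parents' integers $\lfloor Qh_{\widehat{\mathrm{pa}}(i)}\rfloor$ determine $D_i$ and the decoded symbols of node $i$.

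Lift each decoded residue $S_l-r_l$ to an integer $\tilde N_l$ nearest to $Q\bar z_l$, and put $\bar f_i^u=f_i^u(\tilde N_{\mathrm{pa}(i)}/Q)$. When decoding is correct, $\tilde N_l=N_l$.

On $\Gamma^n$, the numbers $Qh_j$ stay away from the integers. Using bump functions supported in disjoint cells, extend $D_i$ and $\bar f_i^u$ to smooth functions of $\hat z_{\widehat{\mathrm{pa}}(i)}$ without increasing their suprema. The recursion $h_i=z_i+D_i(h_{\widehat{\mathrm{pa}}(i)})$ then defines a smooth volume-preserving diffeomorphism of $\mathbb R^n$. Our learned model is
$$\hat f_i^u=D_i+\bar f_i^u,\qquad\hat\sigma_i^u=\sigma_i^u,\qquad\hat g=g\circ h^{-1}.$$

**Fit.** In environment $u$, the vector $h^{-1}(\hat Z)$ has the density of (1) with each $f_i^u$ replaced by $\bar f_i^u(h(z))$. Let $E$ be the image under $g$ of the correctly decoded part of $\Gamma^n$. There the two means differ by $O(1/Q)$ and the residuals are $O(R)$. The log-densities thus differ by $O(R/Q)$, which gives the fit in (II).

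**Total correlation.** The variable $\lfloor\hat f_i^0\rfloor$ takes $Q^{O(1)}$ values in all. On $E$, it takes $R^{O(1)}$ values for each value of $B_i$. The learned law is at most $e^{\epsilon_Q}P^0$ on $E$, and it gives the complement mass $O(\rho+\epsilon_Q)$. Bounding entropy by cross-entropy, we obtain
$$H_{\hat P^0}(\lfloor\hat f_i^0\rfloor)\le e^{\epsilon_Q}H_{P^0}(B_i)+O(\log R)+O(\rho+\epsilon_Q)\log Q.$$
Summing over $i$ and applying (13) proves (II). ∎
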